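# A short proof of the closed-form thresholding formula of $L_{2/3}$ regularization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sparsity; $L_{2/3}$ regularization; Thresholding formula; Proximity operator; Arithmetic–geometric mean inequality

**Abstract.** Cao, Sun and Xu gave a closed-form global minimizer of $(x-a)^2+\lambda|x|^{2/3}$ for every $\lambda>0$ and every real $a$. In this paper, we give a short, self-contained proof of their formula. The inequality of arithmetic and geometric means places a parabola below the cost function, touching it at the point given by the formula. This one inequality yields both the threshold and the global optimality of the nonzero branch, without differentiation or a classification of stationary points. The proof also determines all minimizers and, for $|a|$ above the threshold, the best constant of quadratic growth.

## 1. Introduction

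Sparse priors on image gradients are a standard tool for removing blur. Krishnan and Fergus [1] combined such a prior with half-quadratic splitting, so that the non-convex part of deconvolution separates into scalar problems

$$\min_{x\in\mathbb R}\ \{(x-a)^2+\lambda|x|^q\},\qquad \lambda>0,\quad 0<q<1. \tag{1.1}$$

One such problem is solved for each gradient entry in each iteration, which makes explicit solutions valuable. A formula for $q=\frac12$ is due to Xu et al. [2], and a formula for $q=\frac23$ is the main theorem of Cao, Sun and Xu [3, Theorem 3.4].

The proof in [3] solves the quartic stationarity equation, decides which root is a local minimizer, and then compares that root with the origin. Hu et al. [4] follow this route for a group version of the problem. Abrar [5, Section 4.2] sketches a shorter derivation by Ferrari's method, but quotes the threshold from [6] and selects the root without proof. These two steps can be supplied by the theory of (1.1) for general $q$, developed by Marjanovic and Solo [7] and by Chen, Shen and Suter [8]; see the accounts in [9,10]. That theory again locates the stationary points and lets the larger one compete with the origin.

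It is natural to ask whether this search and comparison are needed at all. We show that they are not. Our contributions are as follows:

- We prove the formula of [3] for all $\lambda>0$ and $a\in\mathbb R$ from one mean inequality and one factorization. The mean inequality occurs in [3, Appendix B], at a single scale, to evaluate the threshold. By leaving its scale free, we make it prove global optimality on both sides of the threshold.
- The same lines give the full set of minimizers and, above the threshold, a sharp quadratic growth bound.

Section 2 fixes the notation, and Section 3 contains the entire proof. Section 4 compares it with earlier proofs and credits its ingredients. Section 5 concludes.

## 2. The $L_{2/3}$ regularization problem

### 2.1. Formulation

For $\lambda>0$ and $a\in\mathbb R$, we seek the global minimizers on $\mathbb R$ of

$$f(x)=(x-a)^2+\lambda|x|^{2/3}. \tag{2.1}$$

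Put $c=(\lambda/3)^{1/4}$. Then $\lambda=3c^4$, and the threshold of [3] is

$$p(\lambda)=\tfrac23\,(3\lambda^3)^{1/4}=2c^3 .$$

### 2.2. The quantities in the formula

For $|a|>p(\lambda)$, define

$$\phi=\operatorname{arccosh}\Big(\frac{27a^2}{16}\lambda^{-3/2}\Big),\qquad A=\frac{2}{\sqrt3}\,\lambda^{1/4}\Big(\cosh\frac\phi3\Big)^{1/2},\qquad z=\frac{A+\sqrt{2|a|/A-A^2}}{2}. \tag{2.2}$$

The argument of $\operatorname{arccosh}$ exceeds $3\sqrt3/4>1$, so $\phi$ is real and $A>0$. Lemma 3.2 will show that $z$ is real. These are the quantities obtained in [3, Appendix B], where $A$ is written $|A|$.

## 3. The thresholding formula for $L_{2/3}$ regularization

Lemma 3.1 bounds the penalty from below, and Lemma 3.2 records the two properties of $z$ that we need. Theorem 3.3 then follows by completing a square.

**Lemma 3.1.** *For all $s>0$ and $x\in\mathbb R$,*

$$\lambda|x|^{2/3}\ \ge\ (c/s)^4\,\big(4s^3|x|-x^2\big), \tag{3.1}$$

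*with equality exactly when $|x|\in\{0,s^3\}$.*

**Proof.** The arithmetic–geometric mean inequality for $x^2$ and three copies of $s^4|x|^{2/3}$ reads

$$x^2+3s^4|x|^{2/3}\ge 4s^3|x|,$$

with equality exactly when $x^2=s^4|x|^{2/3}$. Multiply by $(c/s)^4$. $\square$

**Lemma 3.2.** *If $a>p(\lambda)$, then $z$ is real, $z>c$, and $z^4-az+c^4=0$.*

**Proof.** By the triple-angle formula,

$$A^6-4c^4A^2=\tfrac{16}{27}\lambda^{3/2}\Big(4\cosh^3\frac\phi3-3\cosh\frac\phi3\Big)=\tfrac{16}{27}\lambda^{3/2}\cosh\phi=a^2 .$$

Thus $c^4=\frac{A^4}{4}-\frac{a^2}{4A^2}$, and a difference of squares gives

$$t^4-at+c^4=\Big(t^2+At+\frac{A^2}2+\frac a{2A}\Big)\Big(t^2-At+\frac{A^2}2-\frac a{2A}\Big). \tag{3.2}$$

At $t=c$ the left side is $c(2c^3-a)<0$ and the first factor is positive, so the second factor is negative. This monic quadratic therefore has real roots, and the larger one exceeds $c$. By the quadratic formula, the larger root is $z$. $\square$

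**Theorem 3.3** (Cao, Sun and Xu [3]). *Let $\lambda>0$ and $a\in\mathbb R$, and let $p(\lambda)$ and $A$ be as in Section 2. A global minimizer of $f$ is*

$$x^*=\begin{cases}\ \ \ \left(\dfrac{A+\sqrt{2|a|/A-A^2}}{2}\right)^{3} & \text{if } a>p(\lambda),\\[3mm] \ \ \ 0 & \text{if } |a|\le p(\lambda),\\[2mm] -\left(\dfrac{A+\sqrt{2|a|/A-A^2}}{2}\right)^{3} & \text{if } a<-p(\lambda).\end{cases}$$

*It is the only global minimizer unless $|a|=p(\lambda)$, in which case the global minimizers are exactly $0$ and $a/2$.*

**Proof.** Changing the signs of both $x$ and $a$ preserves $f$, so we may assume $a\ge0$. Note that

$$f(x)-f(0)=x^2-2ax+\lambda|x|^{2/3}.$$

*Case 1: $a\le 2c^3$.* Lemma 3.1 with $s=c$ gives

$$f(x)-f(0)\ \ge\ 4c^3|x|-2ax\ \ge\ 0 .$$

Hence $0$ is a global minimizer. For $x\ne0$, both inequalities are equalities exactly when $a=2c^3$ and $x=c^3=a/2$.

*Case 2: $a>2c^3$.* Put $\theta=(c/z)^4$. Lemma 3.2 says that $\theta<1$ and $a=(1+\theta)z^3$. Lemma 3.1 with $s=z$, together with $|x|\ge x$, gives

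$$f(x)-f(0)\ \ge\ x^2-2(1+\theta)z^3x+\theta(4z^3x-x^2)=(1-\theta)(x^2-2z^3x),$$

with equality at $x=z^3$. Subtracting this equality, we obtain

$$f(x)-f(z^3)\ \ge\ (1-\theta)(x-z^3)^2\qquad\text{for all }x\in\mathbb R. \tag{3.3}$$

Hence $z^3$ is the unique global minimizer. $\square$

**Remark 3.4.** Equality holds in (3.3) at $x=0$, by Lemma 3.1. So for $|a|>p(\lambda)$, the number $1-\lambda/(3|x^*|^{4/3})$ is the largest constant $\kappa$ such that $f(x)\ge f(x^*)+\kappa(x-x^*)^2$ on all of $\mathbb R$.

## 4. Comparison with earlier proofs

### 4.1. Comparison of the steps

Table 1 sets our argument beside the original proof and beside Abrar's sketch, which is the shortest earlier derivation we know.

**Table 1.** How each part of the theorem is established.

| Part | Cao, Sun and Xu [3] | Abrar [5] | This paper |
|---|---|---|---|
| Reduction to a quartic | Localization lemma and differentiation | Differentiation | Not needed |
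| Value of $A$ | Cubic discriminant, Cardano's formula, conversion to hyperbolic form | Cubic discriminant and a quoted hyperbolic formula | Triple-angle identity |
| Reality of $z$ | Root count in three cases and a concavity lemma on two discriminants | Not checked | Sign of (3.2) at $t=c$ |
| Exclusion of other nonzero points | Sign changes of the derivative | Smaller positive root discarded without proof | Lemma 3.1 |
| Comparison with $0$, and threshold | Monotonicity and limits of an auxiliary function of $a$, then the mean inequality | Quoted from [6] | Lemma 3.1 |

The main saving is in the last two rows. They contain the non-convex part of the problem, and they are what a derivation such as [5] must import from the theory for general $q$. In our proof, (3.3) compares $z^3$ with every real number at once. The smaller stationary point never appears, and the existence of a minimizer needs no separate argument. Nor do we study how the minimizer or the minimum value varies with $a$.

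### 4.2. Sources of the ingredients

The formula is due to [3]. The factorization (3.2) is the classical Ferrari–Descartes factorization, used for this problem in [3–5]. Solving a cubic with hyperbolic cosines is also classical [11].

The case $s=c$ of Lemma 3.1 is the mean inequality of [3, Appendix B]. Accordingly, Case 1 is an instance of the known description of the threshold as the infimum over $x>0$ of $(x^2+\lambda x^{q})/(2x)$; see [12] for general penalties. Describing proximal points through supporting parabolas is standard in variational analysis [13].

What we add is the choice $s=z$, which produces a supporting parabola touching the cost function at both $0$ and $z^3$. The only inequality this requires of $z$ is $z>c$, and the evaluation of (3.2) at $t=c$ supplies it together with the reality of $z$. We have not seen this argument in earlier treatments of the formula.

## 5. Conclusion and future work

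We have proved the $L_{2/3}$ thresholding formula for all $\lambda>0$ and all real $a$ by applying one mean inequality at two scales: $s=c$ up to the threshold, and $s=z$ beyond it. The proof also identifies the tie at the threshold and gives the sharp bound (3.3) above it. That bound controls the distance to the minimizer by the error in the cost, and it may be useful in the analysis of inexact thresholding algorithms.
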